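\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{condC}{Condition C}
\theoremstyle{remark}
\newtheorem*{astep}{A-step}
\newtheorem*{pstep}{P-step}
\newtheorem*{cstep}{C-step}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pl}{\mathsf{pl}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\conv}{conv}

\title{A minimal complete-class theorem for \\ confidence and valid belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin's complete-class theorem says that nested confidence regions satisfying a compatibility condition contain the plausibility regions of a valid inferential model (IM). Containment, however, cannot improve a region with exact coverage, no matter how poor that region is. We compare regions by their probabilities of covering false values, at all levels simultaneously, and obtain the \emph{minimal} complete class. In dominated models, with no compatibility condition, every nested family is matched or beaten by an admissible, possibly randomized, IM. For a scalar canonical parameter of an exponential family, with or without nuisance parameters, every exact nested family has a uniformly best improvement. We give a formula for it and a geometric condition equivalent to admissibility. In the absence of nuisance parameters, we also show how to retain containment, and how to drop nestedness when accuracy is averaged over levels.
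\end{abstract}

\section{Introduction}
\label{S:intro}

A complete-class theorem tells a statistician which procedures can be discarded without loss, and it is more informative the smaller the class that remains. \citet{martin2017} proved such a theorem for the inferential models (IMs) of \citet{martinliu2013}, in support of the view that confidence is a calibrated degree of belief. The aim of this paper is to reduce his class as far as it can be reduced.

Let $X$ take values in a standard Borel space $\XX$, with distribution $\prob_\theta$, $\theta\in\Theta$. Let $\phi=\phi(\theta)$ be the interest parameter, and assume throughout that its range $\Phi$ has at least the cardinality of an interval. Procedures may use an independent $V\sim\unif(0,1)$, so they are functions of $Z=(X,V)$, whose law is also written $\prob_\theta$. A family of confidence regions satisfies
\begin{equation}
\label{eq:coverage}
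\prob_\theta\{C_\alpha(Z)\ni\phi(\theta)\}\ge1-\alpha,\qquad\theta\in\Theta,\quad\alpha\in(0,1).
\end{equation}
Theorem~3 of \citet{martin2017} takes regions that are nested, have a common point, and are compatible with an association for the model. It yields a valid IM whose plausibility regions for $\phi$ lie inside the $C_\alpha$. \citet{martin2021} extends this to tests, and \citet{cuihannig} show that every confidence curve is an IM for a suitable association. These results do not say whether the IM obtained can itself be improved.

The results on that question that we know of are of two kinds. The first fixes a single level. In exponential families, tests with convex acceptance regions are then essentially complete \citep{birnbaum1955,matthes1967}. But the improved tests need not be nested as the level varies, so they need not define an IM. The second kind restricts the competitors or summarizes the risk. Examples are the optimal unbiased preference functions and fuzzy intervals of \citet{spjotvoll1983} and \citet{geyer2005}; the unbiased, equivariant and design-averaged optimal IMs of \citet{raner2026a,raner2026b}; and the admissibility result of \citet{wangliu2026} within a class of Behrens--Fisher IMs.

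Here the competitors are all nested confidence families, and the comparison is made at every level and every pair of true and false parameter values. Theorem~\ref{thm:general} shows that the admissible IMs form a minimal complete class in every dominated model. The main result, Theorem~\ref{thm:main}, makes this explicit in a class of models that includes exponential families. For scalar $\phi$, an exact family is admissible if and only if it is \emph{gap-free}. Roughly, this means that if two data values make $\varphi$ equally plausible, then no data value between them makes $\varphi$ less plausible. Moreover, among all improvements of a given exact family, one IM is uniformly best. Theorem~\ref{thm:contain} combines admissibility with containment, Theorem~\ref{thm:nonnested} treats families that are not nested, and Theorem~\ref{thm:converse} is a converse concerning our assumption on the model.

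The main result rests on a link with martingale optimal transport. The best improvement turns out to be a shadow coupling in the sense of \citet{bj2021}, and Section~\ref{SS:transport} states what is owed to that literature. Sections~\ref{S:better} and~\ref{S:construct} set up the comparison and the IM construction. Section~\ref{S:main} contains the complete-class results, and remarks and examples follow in Sections~\ref{S:remarks} and~\ref{S:examples}.

\section{What makes a confidence region better?}
\label{S:better}

\subsection{Not containment alone}

A \emph{contour} is a function $\pi_z(\varphi)\in[0,1]$, measurable in $z$ for each $\varphi\in\Phi$. Its regions are $\Pi_\alpha(z)=\{\varphi:\pi_z(\varphi)>\alpha\}$. It is \emph{valid} if these satisfy \eqref{eq:coverage}, and \emph{exact} if they do so with equality for all $\theta$ and $\alpha$. A nested family $C_\alpha$ has the contour
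\[
\pi_z(\varphi)=\sup\{\alpha:\varphi\in C_\alpha(z)\},\qquad\sup\varnothing=0.
\]
Since $\Pi_\alpha=\bigcup_{\beta>\alpha}C_\beta\subseteq C_\alpha$, this contour is valid, and any improvement of it improves the family. It is therefore enough to work with valid contours.

Suppose that the $\prob_\theta$ are mutually absolutely continuous, $\pi$ is exact, and $\pi'\le\pi$ is valid. When $\phi(\theta)=\varphi$, the variable $\pi'_Z(\varphi)$ has mean at least $1/2$ and $\pi_Z(\varphi)$ has mean $1/2$. So the two agree almost surely, under that $\theta$ and hence under all. Containment thus leaves every exact contour as it is, including the contour $\pi_z(\varphi)=v$ that ignores the data.

\subsection{Accuracy at all levels}

Following \citet{neyman1937}, we compare probabilities of covering false values.

\begin{defn}
Write $\pi'\preceq\pi$, and call $\pi'$ \emph{at least as accurate} as $\pi$, if
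\[
\prob_\theta\{\pi'_Z(\varphi)>\alpha\}\le\prob_\theta\{\pi_Z(\varphi)>\alpha\}
\quad\text{for all $\theta$, all $\varphi\ne\phi(\theta)$, and all $\alpha\in(0,1)$.}
\]
The two are \emph{equivalent} if also $\pi\preceq\pi'$. A valid $\pi$ is \emph{admissible} if every valid $\pi'\preceq\pi$ is equivalent to it.
\end{defn}

Containment implies $\preceq$. For contours that are jointly measurable in $(z,\varphi)$, Fubini's theorem shows that $\preceq$ in turn orders the expected Lebesgue volumes of the regions, for every $\theta$ and $\alpha$ \citep{pratt1961}.

\section{Constructing IMs from contours}
\label{S:construct}

Let $\pi$ be valid and \emph{normalized}, meaning that $\sup_\varphi\pi_z(\varphi)=1$ for all $z$. The following construction is essentially that of \citet[Theorem~4.1]{cuihannig}. As there, the association is a relation between data, parameter and auxiliary variable, and need not be a data-generating equation.

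\begin{astep}
Use the association $\pi_Z(\phi(\theta))\ge U$, with $U\sim\unif(0,1)$. By validity it holds when $U$ is the randomized probability integral transform of the left side.
\end{astep}

\begin{pstep}
Predict $U$ by the nested random set $[U',1]$, where $U'\sim\unif(0,1)$.
\end{pstep}

\begin{cstep}
The resulting random set $\{\vartheta:\pi_z(\phi(\vartheta))\ge U'\}$ is almost surely non-empty, and its plausibility function is $\pl_z(A)=\sup_{\vartheta\in A}\pi_z(\phi(\vartheta))$.
\end{cstep}

If $\theta\in A$, then $\pl_Z(A)\le\alpha$ implies $\pi_Z(\phi(\theta))\le\alpha$, so this IM is valid for all assertions. Its marginal plausibility regions for $\phi$ are the $\Pi_\alpha$. From now on, ``IM'' means a valid normalized contour together with this construction.

Normalization costs no accuracy. Call an estimator $\hat\phi(Z)$ \emph{diffuse} if $\prob_\theta\{\hat\phi(Z)=\varphi\}=0$ for all $\theta$ and $\varphi$. In continuous models the usual estimators are typically diffuse, and an injective function of $V$ always is. Resetting $\pi_z(\hat\phi(z))$ to $1$ normalizes $\pi$ and changes each $\pi_Z(\varphi)$ only on a null set. So every valid contour is equivalent to an IM, and we may build IMs one value $\varphi$ at a time.

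For fixed $\varphi$, put $\Theta_\varphi=\{\theta:\phi(\theta)=\varphi\}$. We call a $[0,1]$-valued statistic, such as $Y=\pi_Z(\varphi)$, a \emph{rule}. Only the conditional law of $Y$ given $X$ matters for validity and accuracy, and any such law can be generated from $V$ by a quantile transform. If a probability measure $\mu$ dominates the model, rules can thus be identified with the set $\K$ of laws on $\XX\times[0,1]$ whose first marginal is $\mu$. The next fact is standard in decision theory \citep{wald1950,lecam1955}.

\begin{lem}
\label{lem:compact}
The convex set $\K$ is compact in a topology that makes $\gamma\mapsto\int f(x)h(y)\,d\gamma$ continuous for every $f\in L^1(\mu)$ and every continuous $h$.
\end{lem}

\begin{proof}
Give $\XX$ a Polish topology. Then $\K$ is tight and weakly closed. The functional is weakly continuous for bounded continuous $f$. Approximating $f$ in $L^1(\mu)$ approximates the functional uniformly on $\K$.
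\end{proof}

\section{A characterization of admissible IMs}
\label{S:main}

\subsection{A minimal complete class}

\begin{thm}
\label{thm:general}
Suppose the model is dominated. For every valid contour $\pi$ there is an admissible IM $\pi^\star\preceq\pi$. Any class that contains, for each valid contour, a valid contour at least as accurate must contain an equivalent of every admissible IM.
\end{thm}

\begin{proof}
Fix $\varphi$. Let $\K_0\subseteq\K$ consist of the rules that are stochastically no smaller than uniform under each $\theta\in\Theta_\varphi$, and stochastically no larger than $\pi_Z(\varphi)$ under each $\theta\notin\Theta_\varphi$. Stochastic order can be tested with continuous increasing functions, so $\K_0$ is compact by Lemma~\ref{lem:compact}. It contains $\pi_Z(\varphi)$.

Since $L^1(\mu)$ is separable, there are $\theta_1,\theta_2,\ldots\notin\Theta_\varphi$ whose distributions are dense, in total variation, in $\{\prob_\theta:\theta\notin\Theta_\varphi\}$. Let $Y^\star$ minimize the continuous functional $\sum_j2^{-j}\E_{\theta_j}Y$ over $\K_0$. A valid rule $Y'$ that is at least as accurate as $Y^\star$ belongs to $\K_0$, so $\E_{\theta_j}Y'=\E_{\theta_j}Y^\star$ for all $j$. Stochastically ordered variables with equal means have the same law. Hence $Y'$ and $Y^\star$ have the same law under each $\theta_j$ and, by density, under each $\theta\notin\Theta_\varphi$.

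Doing this for every $\varphi$ and normalizing gives $\pi^\star$. The last claim follows from the definition of admissibility.
\end{proof}

No compatibility or common-point condition is needed. The theorem can also be applied to the IM supplied by \citet{martin2017}, and it then returns an IM that is at least as accurate and cannot be improved. It remains to identify such IMs.

\subsection{Profiles and gaps}

\begin{condC}
For each $\varphi$ there are $\Q\in\{\prob_\theta:\theta\in\Theta_\varphi\}$, a statistic $S$ with values in a convex Borel set $J\subseteq\RR^d$, and a Euclidean statistic $T$, such that:
\begin{itemize}
\item[C1.] Each $\prob_\theta$ has a $\Q$-density $r_\theta(S,T)$ that is convex in its first argument, and is free of that argument when $\theta\in\Theta_\varphi$. Some finite sum $g_0$ of densities $r_\theta$ with $\theta\notin\Theta_\varphi$ is strictly convex in its first argument.
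\item[C2.] $T$ is complete for $\{\prob_\theta:\theta\in\Theta_\varphi\}$.
\item[C3.] For each $\theta\in\Theta_\varphi$ we have $\E_\theta|S|<\infty$, and for each coordinate vector $e$ there are $\theta_\epsilon\notin\Theta_\varphi$, for small $\epsilon\ne0$ of both signs, with
\[
(r_{\theta_\epsilon}-r_\theta)/\epsilon\to e\cdot(S-\E_\theta S)\,r_\theta\quad\text{in $L^1(\Q)$ as $\epsilon\to0$.}
\]
\end{itemize}
\end{condC}

Condition C holds if, for each $\varphi$, the densities can be written as $\exp\{\psi\cdot S+\lambda\cdot T-K(\psi,\lambda)\}$, with $(\psi,\lambda)$ ranging over an open set and $\Theta_\varphi$ given by $\psi=0$. With $d=1$ this covers one-parameter exponential families, odds ratios, ratios of Poisson rates, and a coefficient in logistic regression. It also covers a normal mean with unknown variance, where $S=\sum_i(X_i-\varphi)$ and $T=\sum_i(X_i-\varphi)^2$. The condition is not confined to exponential families. For one observation from the logistic location model, it holds with $T$ constant, $S=\tanh\{(X-\varphi)/2\}$ and $r_{\varphi+\delta}=\{\cosh(\delta/2)-S\sinh(\delta/2)\}^{-2}$.

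Fix $\varphi$. Expectations without a subscript, and all conditional laws, refer to $\Q$. For a rule $Y$, let $\kappa_{y,t}$ be the law of $S$ given $(Y,T)=(y,t)$. Let $m(y,t)$ be its mean, and let $I(y,t)$ be the interior of the convex hull of its support.

\begin{defn}
The \emph{profile} of $Y$ is the law of $(Y,T)$ together with the function $m$, up to null sets. The rule is \emph{gap-free} if
\begin{equation}
\label{eq:gap}
\Q\{Y_2<Y_1,\ S_2\in I(Y_1,T)\}=0,
\end{equation}
where $(Y_1,S_1)$ and $(Y_2,S_2)$ are conditionally independent copies of $(Y,S)$ given $T$. For contours, both notions are applied at every $\varphi$.
\end{defn}

Equivalently, the profile is the collection of values $\E\{h(Y)b(T)\}$ and $\E\{S\,h(Y)b(T)\}$, for continuous $h$ and bounded measurable $b$. By C1 it determines the law of $Y$ under $\Theta_\varphi$, so contours with the same profile have the same coverage probabilities. The function $m$ records the local bias of the regions. Our first observation is that an improvement cannot alter this bias.

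\begin{lem}
\label{lem:profile}
Assume Condition C, and let $\pi'\preceq\pi$ be valid contours. If they have the same coverage probabilities, or if $\pi$ is exact, then they have the same profile.
\end{lem}

\begin{proof}
Fix $\varphi$ and $\alpha$, and put $\Delta=1\{\pi_Z(\varphi)>\alpha\}-1\{\pi'_Z(\varphi)>\alpha\}$. Then $\E_\theta\Delta\ge0$ off $\Theta_\varphi$ and, by C3, also on $\Theta_\varphi$. If $\pi$ is exact, validity of $\pi'$ gives the reverse inequality on $\Theta_\varphi$. So in both cases $\E_\theta\Delta=0$ on $\Theta_\varphi$.

Along a path in C3, the quotient $\E_{\theta_\epsilon}\Delta/\epsilon$ is non-negative for $\epsilon>0$, non-positive for $\epsilon<0$, and converges to $e\cdot\E_\theta(S\Delta)$. Hence $\E_\theta(S\Delta)=0$ on $\Theta_\varphi$. By C1 and C2, $\E(\Delta\mid T)=0$ and $\E(S\Delta\mid T)=0$. As $\alpha$ is arbitrary, the profiles agree.
\end{proof}

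The next two lemmas do not use C1--C3, apart from $\E|S|<\infty$. Let $\mathcal G$ be the set of measurable $g$ such that $g(S,T)$ is integrable and $g(\cdot,t)$ is convex on $J$ for all $t$.

\begin{lem}
\label{lem:swap}
If $Y$ is not gap-free, there is a rule $\tilde Y$ with the same profile such that
\[
\E\{g(S,T);\tilde Y>\alpha\}\le\E\{g(S,T);Y>\alpha\},\qquad g\in\mathcal G,\quad\alpha\in(0,1).
\]
Moreover, $\E\{\tilde Yg(S,T)\}<\E\{Yg(S,T)\}$ whenever $g\in\mathcal G$ is strictly convex in $s$.
\end{lem}

\begin{proof}
We first tilt $\kappa_{y,t}$ so that its mean is a given point $s_0\in I(y,t)$. By separation, $s_0\in I(y,t)$ if and only if
\[
c=\min_{|e|=1}\int\{e\cdot(s-s_0)\}_+\,\kappa_{y,t}(ds)>0.
\]
This also shows that the event in \eqref{eq:gap} is measurable. When $c>0$, the function
\[
\lambda\mapsto\int\log[1+\exp\{\lambda\cdot(s-s_0)\}]\,\kappa_{y,t}(ds)
\]
is differentiable, strictly convex, and at least $c|\lambda|$. Its unique minimizer $\lambda$ is measurable in $(y,t,s_0)$. The weight $\omega(s;y,t,s_0)=[1+\exp\{-\lambda\cdot(s-s_0)\}]^{-1}$ lies in $(0,1)$, and the first-order condition reads
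\begin{equation}
\label{eq:tilt}
\int(s-s_0)\,\omega(s;y,t,s_0)\,\kappa_{y,t}(ds)=0.
\end{equation}

Take the two copies in \eqref{eq:gap}, let $B$ be the event there, and put $W=1_B\,\omega(S_1;Y_1,T,S_2)$. Exchange $S_1$ and $S_2$ with probability $W$. Then select one of the two pairs by a fair coin, and call it $(\tilde Y,\tilde S)$. For bounded $h$ and integrable $g$,
\begin{multline}
\label{eq:swap}
\E\{h(Y)g(S,T)\}-\E\{h(\tilde Y)g(\tilde S,T)\}\\
=\tfrac12\E\bigl[W\{h(Y_1)-h(Y_2)\}\{g(S_1,T)-g(S_2,T)\}\bigr].
\end{multline}
Taking $h=1$ shows that $(\tilde S,T)$ has the law of $(S,T)$. The conditional law of $\tilde Y$ given $(\tilde S,T)$ therefore defines a rule.

Given $(Y_1,Y_2,S_2,T)$, the law of $S_1$ is $\kappa_{Y_1,T}$. By \eqref{eq:tilt}, the right side of \eqref{eq:swap} vanishes when $g$ is affine in $s$, so the profile is unchanged. By \eqref{eq:tilt} and Jensen's inequality, it is non-negative when $h$ is non-decreasing and $g\in\mathcal G$. It is positive when $h(y)=y$ and $g$ is strictly convex, because $\Q(B)>0$ and the tilted measure is non-degenerate on $B$.
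\end{proof}

For $d=1$, define a function that depends on $Y$ only through its profile:
\begin{equation}
\label{eq:D}
D_{\alpha,t}(k)=\E\bigl[(S-k)_+-1\{Y>\alpha\}\{m(Y,T)-k\}_+\bigm|T=t\bigr],\qquad k\in\RR.
\end{equation}
Write $\conv D$ for the greatest convex minorant of $D$.

\begin{lem}
\label{lem:shadow}
Let $d=1$. For every rule $Y$ there is a gap-free rule with the same profile. Any such rule $Y^\star$ minimizes $\E\{g(S,T);Y'>\alpha\}$ over all rules $Y'$ with that profile, simultaneously for all $g\in\mathcal G$ and $\alpha\in(0,1)$. For each $\alpha$ and almost every $t$,
\begin{equation}
\label{eq:formula}
\Q(S\in ds,\ Y^\star\le\alpha\mid T=t)=(\conv D_{\alpha,t})''(ds),
\end{equation}
where the second derivative is taken as a measure.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:compact} with $\mu=\Q$, the rules with the given profile form a compact set, on which $\E\{Y'(1+S^2)^{1/2}\}$ attains its minimum. A minimizer is gap-free by Lemma~\ref{lem:swap}.

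Now let $Y^\star$ be any gap-free rule with this profile, and let $Y'$ be a competitor. Fix $\alpha$, condition on $T=t$ outside a null set, and drop $\alpha$ and $t$ from the notation. Put
\[
H^\star(k)=\E\{(S-k)_+;Y^\star\le\alpha\},\qquad H(k)=\E\{(S-k)_+;Y'\le\alpha\}.
\]
Both are convex. Jensen's inequality, applied given the value of the rule, shows that both are at most $D$. So both are at most $\conv D$. We claim that $H^\star=\conv D$.

Let $\zeta(ds)=\Q(S\in ds,Y^\star\le\alpha)$, and let $F$ be its support. Gap-freeness gives $\zeta\{I(y)\}=0$ for almost every value $y>\alpha$ of $Y^\star$. As $I(y)$ is open, it is then disjoint from $F$. For $k\in F$ and such $y$, the law of $S$ given $Y^\star=y$ is thus carried by $(-\infty,k]$ or by $[k,\infty)$, and Jensen's inequality is an equality. Consequently the continuous function
\[
D(k)-H^\star(k)=\E\bigl[(S-k)_+-\{m(Y^\star)-k\}_+;\,Y^\star>\alpha\bigr]
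\]
vanishes on $F$. It tends to $0$ as $k\to\infty$. It also tends to $0$ as $k\to-\infty$, since it equals $\E[(k-S)_+-\{k-m(Y^\star)\}_+;Y^\star>\alpha]$.

On each component interval of $\RR\setminus F$, the function $H^\star$ is affine. So $\conv D-H^\star$ is convex there, lies between $0$ and $D-H^\star$, and tends to $0$ at both ends. It is therefore zero. This proves the claim, and \eqref{eq:formula} follows from $(H^\star)''=\zeta$.

Finally, let $\eta^\star$ and $\eta$ be the sub-probability laws of $S$ on $\{Y^\star>\alpha\}$ and $\{Y'>\alpha\}$. They have the same mass and first moment. Since $H\le H^\star$, we have $\int(s-k)_+\,d\eta^\star\le\int(s-k)_+\,d\eta$ for all $k$. By the theorem of \citet{strassen1965}, these conditions imply that $\eta$ is the image of $\eta^\star$ under a mean-preserving Markov kernel. Jensen's inequality gives $\int g(s,t)\,d\eta^\star\le\int g(s,t)\,d\eta$, and it remains to integrate over $t$.
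\end{proof}

\subsection{The best improvement of a confidence region}

\begin{thm}
\label{thm:main}
Assume Condition C.
\begin{itemize}
\item[\rm(a)] Every admissible contour is gap-free. If $\phi(\theta)=\theta$, it is also exact.
\end{itemize}
Suppose further that $d=1$, and let $\pi$ be a valid contour.
\begin{itemize}
\item[\rm(b)] There is a gap-free IM $\pi^\star$, with the profile and coverage probabilities of $\pi$, that is at least as accurate as every contour with that profile. At each $\varphi$, every most accurate contour with that profile has the law \eqref{eq:formula}.
\item[\rm(c)] We have $\pi^\star\preceq\pi'$ for every $\pi'\preceq\pi$ with the coverage probabilities of $\pi$. If $\pi$ is exact, then $\pi^\star\preceq\pi'$ for every valid $\pi'\preceq\pi$, and $\pi^\star$ is, up to equivalence, the only admissible contour at least as accurate as $\pi$.
\item[\rm(d)] An exact contour is admissible if and only if it is gap-free. In particular, when $\phi(\theta)=\theta$, the minimal complete class consists of the exact gap-free IMs.
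\end{itemize}
\end{thm}

\begin{proof}
We use the identity $\prob_\theta(Y>\alpha)=\E\{r_\theta(S,T);Y>\alpha\}$, in which $r_\theta\in\mathcal G$.

(a) If $Y=\pi_Z(\varphi)$ is not gap-free, replace it by the rule $\tilde Y$ of Lemma~\ref{lem:swap}. The new contour is valid and at least as accurate. Taking $g=g_0$ shows that $\E_\theta\tilde Y<\E_\theta Y$ for some $\theta\notin\Theta_\varphi$, so $\pi$ is inadmissible.

Next let $\phi(\theta)=\theta$, and let $U$ be the randomized probability integral transform of $Y$ under $\Q$. It is uniform, and validity gives $U\le Y$. If $Y$ is not uniform, then $\E U<\E Y$. By C3 the same inequality holds under some $\theta\ne\varphi$, so $\pi$ is again inadmissible.

(b) Apply Lemma~\ref{lem:shadow} at each $\varphi$ and normalize. A most accurate contour with the given profile is gap-free, by the argument in (a), and so satisfies \eqref{eq:formula}.

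(c) In both cases Lemma~\ref{lem:profile} shows that $\pi'$ has the profile of $\pi$, so (b) applies. Let $\pi$ be exact. A valid $\pi'\preceq\pi^\star$ satisfies $\pi'\preceq\pi$, hence $\pi^\star\preceq\pi'$, so $\pi^\star$ is admissible. An admissible $\pi'\preceq\pi$ satisfies $\pi^\star\preceq\pi'$ and is therefore equivalent to $\pi^\star$.

(d) If $\pi$ is exact and gap-free, Lemma~\ref{lem:shadow} makes it equivalent to $\pi^\star$, which is admissible. The rest follows from (a) and Theorem~\ref{thm:general}.
\end{proof}

The valid contours at least as accurate as the data-free contour $\pi_z(\varphi)=v$ are precisely the unbiased ones. For that choice of $\pi$, part (c) is the classical theorem on uniformly most accurate unbiased regions. Theorem~\ref{thm:main} gives a uniformly most accurate IM for every other pattern of local bias as well.

\subsection{Keeping containment and dropping nestedness}

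In this subsection $\phi(\theta)=\theta$. The first result adds admissibility to the containment in Martin's theorem, in any dimension $d$.

\begin{thm}
\label{thm:contain}
Assume Condition C. Let $C_\alpha(x)$ be nested non-randomized confidence regions, and suppose that some diffuse estimator lies in all of them. For every finite set of levels $\Lambda$, there is an admissible IM with $\Pi_\alpha(x,v)\subseteq C_\alpha(x)$ for all $(x,v)$ and all $\alpha\in\Lambda$. If $\XX$ is countable, one can take $\Lambda=(0,1)$.
\end{thm}

\begin{proof}
Fix $\varphi$, and let $\iota:\RR^d\to(0,1)$ be a Borel injection. Put $N(x)=\#\{\alpha\in\Lambda:\varphi\in C_\alpha(x)\}$. Let $Y$ be the randomized probability integral transform of $N+\iota(S)$ under $\Q$. If $\alpha$ is the $j$th smallest level in $\Lambda$, then $\varphi\notin C_\alpha(x)$ if and only if $N(x)<j$. In that case $Y\le\Q(N<j)\le\alpha$, which is the required containment.

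If $\XX$ is countable, instead order its points by the contour $\pi_x(\varphi)$ of the given regions, breaking ties by an enumeration. Put $Y(x,v)=\Q\{x':x'\text{ precedes }x\}+v\,\Q\{x\}$. Then $Y(x,v)\le\Q\{\pi_X(\varphi)\le\pi_x(\varphi)\}\le\pi_x(\varphi)$.

In both cases $Y$ is uniform and determines $S$ almost surely, so $S=m(Y)$. Here $T$ is omitted, being almost surely constant by C2. A valid rule $Y'$ at least as accurate as $Y$ has the same profile, by Lemma~\ref{lem:profile}. Jensen's inequality gives
\[
\prob_\theta(Y'>\alpha)\ge\E\{r_\theta(m(Y'));Y'>\alpha\}=\E\{r_\theta(m(Y));Y>\alpha\}=\prob_\theta(Y>\alpha).
\]
So the resulting contour is admissible. Normalizing at the given estimator preserves containment.
\end{proof}

Nestedness cannot be dropped from a level-by-level comparison, as Section~\ref{SS:conditions} shows. It can be dropped when accuracy is averaged over levels, as in the concentration risk of \citet{raner2026a}.

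\begin{thm}
\label{thm:nonnested}
Suppose the model is dominated. Let $C_\alpha$ be confidence regions, nested or not, with $\prob_\theta(\varphi\in C_\alpha)$ measurable in $\alpha$. For every positive probability density $w$ on $(0,1)$ there is an exact IM such that
\begin{equation}
\label{eq:average}
\int\prob_\theta(\varphi\in\Pi_\alpha)\,w(\alpha)\,d\alpha\le\int\prob_\theta(\varphi\in C_\alpha)\,w(\alpha)\,d\alpha\quad\text{for all $\theta\ne\varphi$.}
\end{equation}
If Condition C holds and $S$ has a Lebesgue density, each $\pi_Z(\varphi)$ can be taken to be almost surely a function of $S$ with convex upper level sets.
\end{thm}

\begin{proof}
Fix $\varphi$, and let $G(y)=\int_0^yw$. The left side of \eqref{eq:average} is $\E_\theta G(Y)$, a continuous affine functional on the compact convex set of exact rules. Call the right side $b_\theta$.

Suppose that no exact rule satisfies \eqref{eq:average} at some finite set $\theta_1,\ldots,\theta_n$. By separation in $\RR^n$, there is a probability vector $(p_j)$ with $\sum_jp_j\E_{\theta_j}G(Y)>\sum_jp_jb_{\theta_j}$ for all exact $Y$. But the randomized Neyman--Pearson p-value for $\prob_\varphi$ against $\sum_jp_j\prob_{\theta_j}$ is exact and is most powerful at every level. Integrating over levels contradicts the strict inequality. By compactness, some exact rule satisfies \eqref{eq:average} for all $\theta\ne\varphi$.

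For the last claim, choose among these rules a minimizer $Y$ of $\E\{G(Y)g_0(S)\}$. At each $\alpha$ for which the two-valued rule $1\{Y>\alpha\}$ is not gap-free, apply Lemma~\ref{lem:swap} to that rule. This gives a family, possibly not nested, with the same coverage and no larger false coverage. Its false coverage is measurable in $\alpha$, by \eqref{eq:swap}. If the altered levels had positive Lebesgue measure, the first part of the proof, applied to this family, would contradict the minimality of $Y$.

So $1\{Y>\alpha\}$ is gap-free for almost all $\alpha$. Let $K_\alpha$ be the closed convex hull of the support of $S$ on $\{Y>\alpha\}$. Its boundary is null, so for these $\alpha$ we have $\{Y>\alpha\}=\{S\in K_\alpha\}$ almost surely. The $K_\alpha$ are nested, and using a countable dense set of such levels gives the claim.
\end{proof}

\section{Remarks}
\label{S:remarks}

\subsection{On the conditions of the theorems}
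\label{SS:conditions}

Domination cannot simply be removed from Theorem~\ref{thm:general}. Let $\theta=\phi$ range over all distributions on $\RR$, and let $\varphi$ be atomless. A valid rule is positive with positive conditional probability at some point $x_0$. Setting it to $0$ there preserves validity and strictly improves accuracy under the point mass at $x_0$. So no contour is admissible.

Nestedness is also needed there. For $X\sim\nm(\theta,1)$, use the standard upper confidence bound at $\alpha=0.05$ and the standard lower bound at $\alpha=0.1$. By uniqueness in the Neyman--Pearson lemma, regions at least as accurate have almost surely the same acceptance sets, and these are not nested.

The restriction $d=1$ is needed in Theorem~\ref{thm:main}(b)--(c). For $X\sim\nm_2(\theta,I_2)$, the two-sided $z$-test of either coordinate improves the data-free contour. A common improvement of the two would be unbiased and as powerful as each test along its own axis. By uniqueness in the generalized Neyman--Pearson lemma, it would coincide with both. Section~\ref{SS:normal} shows that randomization is needed too.

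The convexity in C1 is close to necessary for Theorem~\ref{thm:main}(b).

\begin{thm}
\label{thm:converse}
Let $\phi(\theta)=\theta$, fix $\varphi$, and put $\Q=\prob_\varphi$. Let $S$ be an integrable statistic with values in an open interval $J$, whose law $\nu$ is atomless and charges every open subinterval. Suppose $d\prob_\theta/d\Q=r_\theta(S)$, with each $r_\theta$ continuous on $J$. Then every profile of an exact rule has a uniformly most accurate member if and only if the $r_\theta$ are all convex or all concave.
\end{thm}

\begin{proof}
In the convex case, use Lemma~\ref{lem:shadow}. In the concave case, apply it to $1-Y$ with $g=-r_\theta$, and subtract the resulting rule from $1$.

For necessity, write $M(q)=\int(1,s)\,q(s)\,\nu(ds)$ and $M(A)=M(1_A)$. A \emph{partition} is a list $(q_1,\ldots,q_n)$ of non-negative functions with sum $1$ and positive integrals. It defines an exact rule: cut $[0,1]$, from the top down, into intervals of lengths $\int q_i\,d\nu$, choose the $i$th with probability $q_i(S)$, and draw $Y$ uniformly from it. The profile depends only on the moments $M(q_i)$. Conversely, any rule with this profile gives a partition with these moments.

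By hypothesis, then, among partitions with given moments there is one, $q^\star$, that minimizes $\int g\,(q_1+\cdots+q_j)\,d\nu$ for every $j$ and every convex combination $g$ of the $r_\theta$. Adding an affine function to $g$ does not affect this property.

\emph{Step 1: over no interval does the graph of such a $g$ lie strictly on both sides of its chord.} Suppose otherwise. After an affine change, $g(a)=g(a')=0$ and $g(b)g(c)<0$ for some $a<b<c<a'$ in $J$. Take $s_0$ slightly to the left of the first zero after $b$, and subtract the line through $(s_0,g(s_0))$ and $(a',0)$. Now
\[
a<b<s_0<a',\qquad g(a)g(b)<0,\qquad g(s_0)=g(a')=0.
\]
Fix $s_1\in(s_0,a')$ and put $\ell(s)=\epsilon(s-s_1)$. Choose $\epsilon>0$ so that $|g|>|\ell|$ at $a$ and $b$, and $\nu(|g|=|\ell|)=0$. The last requirement excludes only countably many $\epsilon$. For $s_2\in(s_1,a']$, let $L=J\cap(-\infty,s_2)$ and
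\[
A_1=L\cap\{g<\ell\},\quad A_3=L\cap\{g>-\ell\},\quad O=A_1\cap A_3,\quad N=L\setminus(A_1\cup A_3).
\]
Then $O\subseteq(s_1,s_2)$. The mass $\nu(O)$ is continuous in $s_2$ and positive at $s_2=a'$, so it can be made positive and arbitrarily small.

The set $N$ contains an interval $J_0$ around $s_0$. For $i=1,3$, the set $A_i$ contains a bounded interval $J_i$, around $a$ or $b$, that lies to the left of $J_0$. These intervals do not depend on $s_2$. Solving two linear equations gives $M(O)=u_iM(J_0)-u_i'M(J_i)$, with $u_i,u_i'$ positive and of order $\nu(O)$. Choose $s_2$ so that they are less than $1$, and put
\[
v_i=1_N-u_i1_{J_0}+u_i'1_{J_i}.
\]
Then $0\le v_i\le1_L$ and $M(v_i)=M(N)-M(O)$. Also $v_3=0$ on $A_1$ and $v_1=0$ on $A_3$. Hence
\[
(1_{A_1},\ v_3,\ 1_L-1_{A_1}-v_3,\ 1-1_L)\quad\text{and}\quad(1_L-1_{A_3}-v_1,\ v_1,\ 1_{A_3},\ 1-1_L)
\]
are partitions with the same moments. Let $q^\star$ be optimal for these moments.

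We have $\int(s-s_2)(1-1_L-q_4^\star)\,d\nu=0$ with a non-negative integrand, so $q_4^\star=1-1_L$. Comparison with the first partition at $j=1$, and with the second at $j=2$, gives
\[
\int(g-\ell)(q_1^\star-1_{A_1})\,d\nu\le0,\qquad\int(g+\ell)(1_{A_3}-q_3^\star)\,d\nu\le0.
\]
Both integrands are non-negative, so $q_1^\star=1_{A_1}$ and $q_3^\star=1_{A_3}$ almost everywhere. Then $q_1^\star+q_3^\star=2$ on $O$, a contradiction.

\emph{Step 2: each such $g$ is convex or concave.} Consider the compact intervals over which $g$ is somewhere strictly above its chord, and those over which it is somewhere strictly below. These form two open sets of pairs of endpoints, disjoint by Step 1. Together they contain every interval on which $g$ is not affine. So an interval in either set remains in it when continuously enlarged. Any two intervals have a common enlargement, so one of the sets is empty.

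\emph{Step 3: the two types do not mix.} Suppose $r_\theta$ is convex, $r_{\theta'}$ is concave, and neither is affine. By Step 2, the segment joining them is covered by its convex and its concave members. Both sets are closed, so some proper convex combination is affine. For the moments of the partition $(\frac12,\frac12)$, the function $q_1^\star$ then both minimizes and maximizes $\int r_\theta q_1\,d\nu$. Hence $\int r_\theta h\,d\nu=0$ for every bounded $h$ with $M(h)=0$. This makes $r_\theta$ affine, a contradiction.
\end{proof}

For example, take the location family with density proportional to $\exp(-x^4)$ and score $S=4(X-\varphi)^3$. For $\theta\ne\varphi$, the function $r_\theta$ has infinite slope at $0$, so some profile has no best member.

\subsection{On connections to martingale transport}
\label{SS:transport}

When $d=1$, $T$ is constant and $Y$ is uniform, the law of $(1-Y,m(Y),S)$ is a lifted martingale transport plan in the sense of \citet{bj2021}. Their Theorem~1.1 shows that, given the laws of $(1-Y,m(Y))$ and of $S$, there is a unique plan satisfying a monotonicity condition on its support. That plan minimizes the cost used in the proof of Lemma~\ref{lem:shadow}, and it is built from the shadow measures of \citet{bj2016}. Condition \eqref{eq:gap} is an almost-sure form of their monotonicity, and \eqref{eq:formula} is the formula for shadows due to \citet{bhn2022}.

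We claim no novelty for these transport facts. Lemmas~\ref{lem:swap} and~\ref{lem:shadow} are proved directly because we need conditioning on $T$, rules with atoms and, in Lemma~\ref{lem:swap}, any dimension. The use of completeness in Lemma~\ref{lem:profile} follows \citet{matthes1967}, and the separation argument in Theorem~\ref{thm:nonnested} follows \citet{wald1950}. To our knowledge, the link between shadow couplings and admissible confidence is new, as is Theorem~\ref{thm:converse}.

\subsection{On the size of the minimal class}

The class cannot be reduced, but it is large. Taking $\Lambda$ in Theorem~\ref{thm:contain} to be a grid of mesh $\epsilon$ gives an admissible contour that exceeds the given one by at most $\epsilon$. So admissibility at all levels is, by itself, a weak recommendation. The practical content of Theorem~\ref{thm:main} is that, once the profile has been chosen, there is a best IM and no further choice to make. If averaging over levels is acceptable, Theorem~\ref{thm:nonnested} narrows the search to convex acceptance regions.

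\section{Examples}
\label{S:examples}

\subsection{Binomial problem}

Let $X$ be binomial with success probability $\theta\in(0,1)$ and distribution function $F_\theta$. The IM that \citet{martin2017} derives from the Clopper--Pearson intervals is not exact, so it is inadmissible by Theorem~\ref{thm:main}(a). The Clopper--Pearson intervals all contain the non-degenerate interval $\{\theta:F_\theta(x-1)\le\frac12\le F_\theta(x)\}$, and a uniform draw from it is a diffuse estimator. Theorem~\ref{thm:contain} therefore gives an IM that is contained in the Clopper--Pearson intervals at every level and is admissible.

\subsection{Exponential scale problem}

Let $X_1,\ldots,X_n$, $n\ge2$, be independent exponentials with mean $\theta$. Consider the equal-tailed intervals based on the sample minimum. They are exact, so containment cannot improve them.

Here $S=\sum_iX_i/\varphi$. Under $\Q$ it is the sum of the standard exponential variable $n\min_iX_i/\varphi$ and an independent gamma variable of shape $n-1$. Given $Y=y$, the first summand equals $-\log(y/2)$ or $-\log(1-y/2)$, with equal probabilities. Hence
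\[
I(y)=\bigl(-\log(1-\tfrac y2),\infty\bigr),\qquad m(y)=n-1-\tfrac12\log\bigl\{\tfrac y2(1-\tfrac y2)\bigr\}.
\]
Condition \eqref{eq:gap} fails, so the intervals are inadmissible. Since $m$ is not constant, Lemma~\ref{lem:profile} shows that the optimal unbiased intervals do not dominate them. Their uniformly best improvement is given by \eqref{eq:formula}, with
\[
D_\alpha(k)=\int_0^\infty(s-k)_+\frac{s^{n-1}e^{-s}}{(n-1)!}\,ds-\int_\alpha^1\{m(y)-k\}_+\,dy.
\]
This function is free of $\varphi$, so one convex minorant per level suffices.

\subsection{Normal mean problem}
\label{SS:normal}

Let $X\sim\nm(\theta,1)$ and $S=X-\varphi$, and write $F$ and $f$ for the standard normal distribution function and density. At a single level, non-randomized tests with interval acceptance regions are essentially complete. For nested families, both the interval shape and the absence of randomization must be given up.

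First, let $Y$ be the fractional part of $F(S)+\frac12$. This rule is exact and determines $S$, so it is gap-free and admissible. For $\alpha<\frac12$, its acceptance region is the complement of a bounded interval. By Theorem~\ref{thm:main}(b)--(c), every valid rule at least as accurate has the same joint law with $S$. So the IMs with convex acceptance regions do not form a complete class.

Second, fix a small $\delta>0$, and let $B$ be the event that $S=\xi\pm2$ for some $|\xi|<\delta$. Put $\alpha=1-\Q(B)$. Take any exact non-randomized rule that exceeds $\alpha$ precisely on $B$ and is a strictly increasing function of $\xi$ there. On $B$,
\[
m(Y)=\frac{(\xi+2)f(\xi+2)+(\xi-2)f(\xi-2)}{f(\xi+2)+f(\xi-2)}=\xi-2\tanh(2\xi).
\]
The right side has derivative $-3$ at $\xi=0$, where the sub-probability density of $\xi$ is $2e^{-2}f(0)$. For small $\delta$, therefore, $m(Y)$ has on $B$ a sub-probability density $f_m$ carried by an interval around $0$, on which $f_m/f$ is close to $2e^{-2}/3\approx0.09$. Then $D_\alpha''=f-f_m\ge0$, so $D_\alpha$ is already convex, and \eqref{eq:formula} gives
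\[
\Q(Y^\star>\alpha\mid S=s)=f_m(s)/f(s).
\]
This lies strictly between $0$ and $1$ near $s=0$. The model is continuous and the given regions are not randomized, yet their only admissible improvement is randomized.

\section{Discussion}
\label{S:discuss}

\citet{martin2017} showed that nothing is lost by replacing a confidence family with an IM. In dominated models the IM can be chosen so that no nested family improves on it. Under Condition C with a scalar interest parameter, an exact family has just one such replacement, and it is computed from a convex minorant.

Two cases remain only partly resolved. For vector interest parameters, we have shown that gap-freeness is necessary for admissibility, but we have no explicit necessary and sufficient condition. For conservative regions with nuisance parameters, Theorem~\ref{thm:main} gives the best improvement with the same coverage probabilities, but it does not say how the surplus coverage is best spent. In both cases Theorem~\ref{thm:general} guarantees that a minimal complete class exists, and describing it is an open problem.

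\end{document}
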